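# Vertex-Disjoint Packing of Two Steiner Trees: Compact Approximation of the Planar Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The solutions of the vertex-disjoint packing of two Steiner trees (2VPST) are the partitions of a graph into two connected parts. Optimizing over their convex hull is NP-hard even for planar graphs. We prove that, for a planar graph with $n$ vertices, this polytope is approximated by an extended formulation of size $n^{O(1/\varepsilon)}$, whose projection lies between the polytope and its copy shrunk by the factor $1-\varepsilon$ about its centre. Hence every linear function, with coefficients of any signs, can be optimized with error at most $\varepsilon$ times its range. In particular, maximizing the weight of the connected terminals has a polynomial-time approximation scheme on planar graphs. On general graphs, it is NP-hard to connect more than a fraction $1/2+\varepsilon$ of the terminals, even when all of them can be connected.*

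**Keywords:** Steiner trees, Routing, Planar graphs, Extended formulations, Approximation schemes.

## 1 Introduction

Let $G=(V,E)$ be a connected graph with disjoint terminal sets $N_1$ and $N_2$. The 2VPST asks for disjoint connected vertex-sets $T_1\supseteq N_1$ and $T_2\supseteq N_2$. For planar $G$ this is the routing of two nets, such as power and ground, on a single layer, and it is NP-complete [11]. In the optimization version terminals have weights, a terminal of $N_k$ counts as connected if it lies in $T_k$, and the connected weight is maximized. Serving only the heavier net already gives half of the total.

Uchoa and Poggi de Aragão [18] studied the polytope $P(G)$ of this problem. They found that describing each tree well is not enough: one needs *joint inequalities*, which express the interference between the trees. With one such family, the $p$-crosses, their bounds on large grid instances came within two units of the optimum. This raises the question of whether a tractable relaxation can account for all joint inequalities on every planar graph. An exact one would imply P = NP. We show that one exists up to a factor arbitrarily close to 1.

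The error is measured against the width of $P(G)$ in the direction considered, which may be far smaller than the total weight. For instance, a $p$-cross has the form $\sum_{i\in S}x_i-\sum_{i\in R}x_i\le 1$ with $|S|=|R|=p$. A relaxation that is accurate to $\varepsilon$ in each coordinate may violate it by $2\varepsilon p$. Ours violates it by $O(\varepsilon)$, whatever $p$ is.

The usual planar argument simplifies a solution inside one of several disjoint layers and charges the loss to the weight of that layer. It cannot give such a bound. Instead we simplify the solution in a way that does not depend on how the rest of it is connected, leaving a few binary choices open in gadgets called *switches*. Simplifications in different layers can then be added together, and their sum is an affine combination of three true solutions. This bounds the total loss by the width of the polytope.

To our knowledge, no ratio better than $1/2$ has been published for the planar 2VPST. The decision problem is fixed-parameter tractable in the number of terminals; see Bentert et al. [4] for the planar case. The bond polytope, an edge version of $P(G)$, has small exact formulations for graphs with no $K_5\setminus e$ minor [7, 14]. Approximation schemes are known for planar maximum cut with only one side connected [12], and for two non-crossing Steiner trees of minimum length in the Euclidean plane [5]. We use the shifting technique of Baker [2], patching in the spirit of Arora [1], and rerouting along concentric cycles as in Robertson and Seymour [16]. The hardness proof uses the amplification by edge substitution of Karger et al. [13], applied to bonds by Duarte et al. [9].

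## 2 Formulation

Two disjoint connected sets can always be grown into a partition of $V$ into two connected sets. So a solution is described by $T_1$ alone.

**Definition 1** *As in [18], a* double v-tree *is a set $T\subseteq V$ such that $G[T]$ and $G[V\setminus T]$ are connected, the empty graph counting as connected. The polytope $P=P(G)$ is the convex hull of the incidence vectors $\chi^T$ of the double v-trees. It is symmetric about $x^\circ=(\frac12,\dots,\frac12)$. Define*
$$P^\lambda=x^\circ+\lambda(P-x^\circ),\qquad \mu(w)=\max_{x\in P}\,w\cdot(x-x^\circ).$$

Thus $\mu(w)$ is half the range of $w\cdot x$ over $P$.

**Theorem 1** *Let $G$ be a connected planar graph with $n$ vertices and let $0<\varepsilon<1$. In time $n^{O(1/\varepsilon)}$ one can construct a system of linear inequalities whose projection $Q$ on the variables $x$ satisfies*
$$P^{1-\varepsilon}\subseteq Q\subseteq P .$$
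*For any rational $w$, a double v-tree $T$ with $w\cdot(\chi^T-x^\circ)\ge(1-\varepsilon)\mu(w)$ can be found with $n^{O(1/\varepsilon)}$ arithmetic operations.*

Dilating $Q$ about $x^\circ$ by $1/(1-\varepsilon)$ gives a relaxation.

**Corollary 1** *For planar $G$, the polytope $P$ has a relaxation contained in $P^{1/(1-\varepsilon)}$ with an extended formulation of size $n^{O(1/\varepsilon)}$. Every valid inequality $w\cdot x\le w_0$ with $\sum_i w_i=0$, such as a $p$-cross, holds on it with right-hand side $w_0/(1-\varepsilon)$.*

Let $\omega$ be the total terminal weight. Let $w_i$ be the weight of $i$ on $N_1$, its negative on $N_2$, and zero elsewhere. The connected weight of a solution $x$ is then $\omega/2+w\cdot(x-x^\circ)$.

**Corollary 2** *The planar 2VPST with nonnegative terminal weights has a polynomial-time approximation scheme. The weight connected is at least $\mathrm{OPT}-\varepsilon(\mathrm{OPT}-\omega/2)$.*

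**Theorem 2** *For every $\varepsilon>0$, on general graphs it is NP-hard to distinguish feasible 2VPST instances from those in which at most a fraction $1/2+\varepsilon$ of the terminals can be connected.*

It suffices to prove Theorem 1 for simple 2-connected graphs. The cut of a double v-tree lies in one block, and every vertex outside that block follows the cut vertex through which it is attached. So $P(G)$ is the convex hull of linear images of the polytopes of the blocks, and these maps preserve the centre. Blocks with one edge are trivial.

From now on $H$ is the dual of $G$, drawn on the sphere. It has at most $2n$ vertices and $3n$ edges, and it has no loop and no cut vertex. The double v-trees other than $\emptyset$ and $V$ correspond to the directed cycles of $H$, with the faces in $T$ lying to the left of the cycle. Fix a directed edge $e_0$, the *root*, and call a directed cycle through $e_0$ *rooted*.

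We identify a directed subgraph with its flow vector in $\{0,\pm1\}^{E(H)}$. The flow of a cycle on an edge is the difference of $\chi^T$ across that edge. For rooted cycles, $\chi^T$ equals 1 on the face to the left of $e_0$. Hence *every affine relation among rooted cycles also holds among their vectors $\chi^T$*.

Two vertices are *cofacial* if they lie on a common face. The *face distance* is the least number of steps between cofacial vertices.

## 3 Polyhedral Investigations

### 3.1 Switches

**Definition 2** *A* switch *is a subgraph of $H$ formed by three disjoint paths $A',A,A''$, the* rails, *and eight further paths, the* rungs: *$L_1,\dots,L_4$ from $A'$ to $A$, and $M_1,\dots,M_4$ from $A''$ to $A$. Rungs meet rails only at their ends. They are pairwise disjoint, except that $L_i$ and $M_i$ may have the same end on $A$. The rails start at $q',q,q''$, and $A$ ends at $p$; these four vertices are the* ports. *The rungs end at inner vertices of $A$, and $L_i,M_i$ end before $L_j,M_j$ whenever $i<j$.*

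*For $i\ne j$, the* filling *$F(i,j)$ consists of $A'$ up to $L_i$, the rung $L_i$, $A''$ up to $M_j$, the rung $M_j$, and $A$ without its part between these two rungs.*

A filling is a pair of disjoint paths. If $i<j$, they join $q'$ to $q$ and $q''$ to $p$. If $i>j$, they join $q''$ to $q$ and $q'$ to $p$. Each switch specifies whether all its fillings are directed away from $q',q''$ or all towards them.

**Definition 3** *A* network *consists of directed* plain *edges, including $e_0$, and of vertex-disjoint switches that meet the plain edges only at ports. A* setting *chooses $F(2,3)$ or $F(3,2)$ in each switch. The network is* valid *if some setting gives a rooted cycle.*

**Lemma 1** *The flow of any setting of a valid network equals $C_1+C_2-C_3$ for some rooted cycles $C_1,C_2,C_3$.*

**Proof:** Consider a switch directed away from $q',q''$; the other case differs by a sign. Let $g_i$ be the flow from $q'$ through $L_i$ and then along $A$ to $q$. Define $h_j$ likewise from $q''$ through $M_j$. For both orders of $i$ and $j$ we have $F(i,j)=g_i+h_j+A$, with $A$ directed from $q$ to $p$. Therefore
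$$F(3,2)=F(1,2)+F(3,4)-F(1,4),\qquad F(2,3)=F(2,1)+F(4,3)-F(4,1).$$
In each identity, the three fillings on the right join the ports in the way opposite to the filling on the left.

Take a setting that gives a rooted cycle. In each switch where the given setting differs from it, use the three fillings on the right in $C_1,C_2,C_3$ respectively. In the other switches use the common filling. Each $C_k$ joins all ports as the valid setting does, so it is a rooted cycle. ■

We also use networks in graphs obtained from $H$ by contracting disjoint sets, each connected and with connected complement, into vertices called *hubs*. There, a network is valid if some setting gives a connected digraph with these properties:

- it contains the root, or the hub that absorbed the root;
- its edges alternately enter and leave around each hub;
- each of its other vertices has one entering and one leaving edge.

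Contracting hubs that split no switch preserves validity. In such a digraph, each face lies to the left of all its boundary edges or to the right of all of them.

### 3.2 Reducing the Number of Strands

**Definition 4** *Given a valid network, a* zone of height $v$ *is a plane graph $Z$ obtained by further contracting disjoint connected sets, called* holes, *together with a nonnegative integer* level *$\delta$ on its vertices. Hubs have level 0, holes have level $v$, and the levels of cofacial vertices differ by at most one. No two hubs or holes are adjacent. The root and every switch lie inside holes or hubs.*

Holes are contracted only for bookkeeping, and validity still refers to the graph in which they are not contracted. The edges of the network in $Z$ form internally disjoint directed paths between hubs and holes, called *strands*. Both ends of a strand may be at the same vertex. The next lemma is proved in the appendix.

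**Lemma 2** *Let $Z$ be a zone of height $v\ge10^4$ with $h$ hubs and holes in total and at most $2^{v/200}$ strands. There is a procedure that looks only at $Z$ and its strands, changes nothing inside holes or on edges at holes, and produces a valid network with the following properties for some $\ell\ge v/2$.*

*(a) There are at most $64h$ internally disjoint paths between hubs and holes, called* live strands. *The* free part *of each runs from its first to its last vertex of level below $\ell$, and all edges of the strand that meet the free part are plain. Every vertex of the network outside the free parts lies in a component of $Z[\delta\ge\ell]$ that contains a hole. The new switches use only levels between $\ell$ and $v-1$.*

*(b) If $Z$ has one hole and at most one hub, then either there is no live strand, or there are exactly two and both join the hole to the hub.*

*(c) If the root lies in a hole, then every hub that had edges keeps some, and a hub that had exactly two edges keeps both, with their directions.*

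*(d) Suppose that $v$ is even, that only hubs have level 0, and that each vertex of level $\lambda$, for $1\le\lambda\le v/2$, is cofacial with one of level $\lambda-1$. Then at most $130hv$ edges of live strands meet a hub or join the levels $v/2-1$ and $v/2$.*

We apply the lemma at the heights $v_j=2^ja$, where $a=10^4$. Let $D=v_J$ be the first of them with $2^{D/200}\ge3n$, so $D=O(\log n)$. Every zone of height $D$ has at most $2^{D/200}$ strands.

Suppose a zone of height $v_j$, $j\ge1$, has $h\le2^{2^j}$ and satisfies the hypothesis of (d). After applying the lemma, enlarge its holes to the components of $Z[\delta\ge v_{j-1}]$ that contain them. By (a), the new holes contain all switches. By (d), the number of new strands is at most
$$65\cdot2^{2^j}v_j\le 2^{20+j+2^j}\le2^{25\cdot 2^j}=2^{v_{j-1}/200}.\tag{1}$$
So the lemma applies again at height $v_{j-1}$.

### 3.3 Bands

The *depth* of a vertex of $H$ is its face distance from the tail of $e_0$. The vertices of depth at most $d$ induce a connected graph. A *branch of depth $d$* is a component of the graph induced by the vertices of depth at least $d$. Its complement is connected. The branches containing a branch $Y$ are its *ancestors*, and $Y_d$ denotes the ancestor of depth $d$.

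**Definition 5** *A* band *is a branch $B$ of depth $d\ge2$, and its* centre *is $c=d+2D$. A branch $Y\subseteq B$ of depth $c+D$ is* protected *if*
$$|Y_{c-2v_j}|<2^{2^j}\,|Y_{c+v_j}|\qquad\text{for } j=0,\dots,J.$$
*The* territory *$V(B)$ is $B$ without its protected branches. A branch of depth $c$ in $B$ is* essential *if it contains a protected branch.*

The definition has the following consequence for each $j$.

(∗) A branch of depth $c-2v_j$ in $B$ contains fewer than $2^{2^j}$ branches of depth $c+v_j$ that contain protected branches.

In particular, distinct essential branches have distinct ancestors of depth $c-2a$.

**Lemma 3** *The bands can be coloured with $\kappa=3D+\lceil6a\log_2 2n\rceil$ colours so that bands of the same colour have disjoint territories.*

**Proof:** Fix a vertex $u$, and let $s_d$ be the size of its branch of depth $d$. If $u$ lies in the territory of a band with centre $c$, then either $c-2D\le\mathrm{depth}(u)<c+D$, or the branch of depth $c+D$ containing $u$ is unprotected. The first case occurs for $3D$ values of $c$.

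In the second case, $c$ is interior to an interval of length $3a2^j$ over which $\log_2s_d$ falls by at least $2^j$. A minimal subfamily of these intervals with the same union covers each point at most twice. The total fall of $\log_2s_d$ is at most $\log_22n$, so the union has length at most $6a\log_22n$. Hence $u$ lies in at most $\kappa$ territories.

Colour the bands greedily by increasing depth. Let $u$ be a vertex of least depth in $B$. An earlier band whose territory meets $V(B)$ contains $B$ and has no protected branch containing $B$. Its territory therefore contains $u$, so there are fewer than $\kappa$ such bands. ■

The next lemma is also proved in the appendix.

**Lemma 4** *Let $U$ be an essential branch of depth $c$. There are disjoint nested cycles $R_1,\dots,R_9$, with $U$ strictly inside $R_1$ and the root outside $R_9$. The vertices of $R_j$ are within face distance $j$ of $U$, and all vertices on or inside $R_9$ belong to $U_{c-9}$. Moreover, one of the following holds.*

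*Wide case: there are disjoint paths $I_1,I_2,I_3$ from $R_1$ to $R_9$, each meeting each $R_j$ in a single subpath.*

*Narrow case: there is a set $X$ of two vertices, with depths between $c-9$ and $c$, such that the component of $H-X$ containing $U$ lies strictly inside $R_9$.*

Fix these objects once for each band and each of its essential branches. In the wide case, let $U^*$ be the set of vertices on or inside $R_3$. In the narrow case, let $U^*$ be the component above. The band $B$ *forbids*:

- for each wide $U$, all edges leaving $U^*$ except the one on $I_1$ and the one on $I_2$;
- in each unprotected branch of depth $c+D$ in $B$, all vertices of depth at least $c+2D$.

**Lemma 5** *Let $C$ be a rooted cycle and $B$ a band. There is a* patch, *consisting of plain edges and switches inside $V(B)$, with the following property. Take any valid network that has no switch meeting $V(B)$ and agrees with $C$ on the edges meeting $V(B)$. Replacing its edges inside $V(B)$ by the patch gives a valid network that uses nothing forbidden by $B$.*

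**Proof:** Every step below looks only at edges meeting $V(B)$, so the patch depends only on $C$. Each existing switch lies outside $B$ or inside a protected branch. We treat the outer and inner sides of the essential branches separately, on independent copies of the network, and then reconnect them. If $B$ has no essential branch, only Step 4 is needed.

*Step 1: the outer side.* For each essential $U$, contract $U$ into a hub if it is wide, and $U^*$ if it is narrow. Let $\delta$ be the face distance from the hubs. A vertex of level $\lambda\ge1$ has depth between $c-9-\lambda$ and $c+\lambda$.

Let $O_v$ be the component of the vertices of level at least $v$ that contains the root. For $v=v_j$ it contains all vertices of depth below $c-2v_j$. Each component of the complement of $O_v$, with everything else contracted to one hole, is a zone of height $v$. It lies in one branch of depth $c-2v_j$, so (∗) gives $h\le2^{2^j}$.

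Apply Lemma 2 to these zones for $j=J,\dots,0$, using (1). For $j=0$ each zone has one hub. In the end each hub has zero or two live strands, and the rest of the network lies in $O_{a/2}$. By (c), a hub has two live strands exactly when $C$ enters it.

A rooted cycle has at most two edges leaving a narrow $U^*$, because it must pass through $X$. By (c) these edges are unchanged. So inside a narrow $U^*$ we keep the original network.

*Step 2: the inner side.* Let $U$ be wide and entered by $C$. In a fresh copy of the original network, contract the complement of $U_{c-9}$ into a hub, and put $\delta(u)=\mathrm{depth}(u)-c+10$ on $U_{c-9}$. At height $v_j$, take as holes the branches of depth $c-10+v_j$ in $U_{c-9}$ that contain protected branches. Again (∗) gives $h\le2^{2^j}$, and there is one hole when $j=0$.

Apply Lemma 2 for $j=J,\dots,0$. Either no live strand remains, and then the inner network is empty by validity, or there are two live strands and the rest lies in $U$.

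*Step 3: reconnection.* Let $U$ be wide. The set $O_{a/2}$ is connected, contains the root and avoids $R_9$, so it lies outside $R_9$. The live strands of other hubs lie in other zones. Thus only the outer live strands of $U$, if there are any, meet $R_9$ or its inside.

Follow each outer live strand from the start of its free part, and discard it after its first vertex on $R_8$. If the inner network is empty, join the two resulting ends along $R_8$.

Otherwise, follow each inner live strand from the start of its free part, and discard it after its first vertex on $R_2$. Consider the union of these two inner segments, the cycles $R_1,R_2$, and the paths $I_1,I_2$ up to their first vertices on $R_3$. Any single vertex misses one segment, one cycle and one path. By Menger's theorem, the union contains two disjoint paths from the starts of the segments to those two vertices of $R_3$. In the same way, using $R_8$ and $R_9$, link the starts of the outer segments to the last vertices of $I_1,I_2$ on $R_7$.

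Between $R_3$ and $R_7$ we can realize either pairing. One is given by $I_1,I_2$. For the other, make three moves:

1. move from $I_1$ to $I_3$ along $R_4$;
2. move from $I_2$ to $I_1$ along $R_5$;
3. move from $I_3$ to $I_2$ along $R_6$.

On each side one strand enters and the other leaves, so one of the two pairings respects the directions. Use that pairing.

The outer side, the inner sides and the narrow sets involve disjoint sets of switches. Combining their valid settings gives a single rooted cycle. Only the two permitted edges can leave a wide $U^*$.

*Step 4: the unprotected branches.* Let $Y\subseteq B$ be an unprotected branch of depth $c+D$. The switches made in Steps 1 and 2 have depth below $c+D$, so none meets $Y$. Contract the complement of $Y$ to a hole, and put
$$\delta(u)=\max\{0,\;c+2D-1-\mathrm{depth}(u)\}$$
on $Y$. This is a zone of height $D$ with no hub. By Lemma 2(b) no live strand remains, so the network uses no vertex of $Y$ of depth at least $c+2D$. Only edges inside $Y$ have changed, and none of these leaves a wide $U^*$. ■

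### 3.4 From Bands to $P$

**Theorem 3** *For each root $e_0$ and each integer $W\ge3D$ there are subgraphs $H_0,\dots,H_{W-1}$ of $H$, of treewidth $O(W)$ and computable in polynomial time, with the following property. For every rooted cycle $C$ there are rooted cycles $C_i\subseteq H_i$ and rooted cycles $C_{k1},C_{k2},C_{k3}$ such that*
$$\sum_{i=0}^{W-1}(C_i-C)=\sum_{k=1}^{\kappa}(C_{k1}+C_{k2}-C_{k3}-C).\tag{2}$$

**Proof:** Class $i$ consists of the bands whose depth is $i$ modulo $W$. Since $W\ge3D$, a band contained in another band of its class lies either in the territory of that band or in one of its protected branches. Call a band *active* if it lies in the territory of no other band of its class. The active bands of a class have disjoint territories. Let $H_i$ be $H$ without everything forbidden by the active bands of class $i$.

*The identity.* Apply to $C$, one after another, the patches of the active bands of class $i$. By Lemma 5 the result is a valid network in $H_i$. Choose a setting that gives a rooted cycle $C_i$. For each of these bands $B$, let $\Delta_B$ be the resulting change of flow inside $V(B)$. Then $C_i-C$ is the sum of the $\Delta_B$ over the active bands of class $i$.

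Now group the active bands of all classes by their colours from Lemma 3. Applying the patches of colour $k$ to $C$ also gives a valid network. The vector $C+\sum_{B\text{ of colour }k}\Delta_B$ is the flow of one of its settings, though that setting need not give a cycle. By Lemma 1 this vector equals $C_{k1}+C_{k2}-C_{k3}$. Summing all the $\Delta_B$ in these two ways gives (2).

*The treewidth.* The sets $U^*$ of the active bands of class $i$ form a laminar family, and each has at most two neighbours in $H_i$. Take one of them, from a band with centre $c$. Its children in the family come from bands with centre $c+W$.

A vertex of $H_i$ in $U^*$ of depth at least $c+W+2D$ was not deleted. It therefore lies in a protected branch for the centre $c$ and in one for the centre $c+W$, and so it lies in a child. The vertices of $H_i[U^*]$ outside the children thus have depths between $c-9$ and $c+W+2D$.

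Identify each child to a single vertex. The children are connected in $H$, so the result is a plane graph in which all vertices are within face distance $O(W)$ of one face. Such a graph has treewidth $O(W)$ [6]. In its tree decomposition, replace each identified child by its at most two neighbours, and add the neighbours of $U^*$ to every bag. The part of $H_i$ outside all the sets $U^*$ is treated in the same way. These decompositions glue along the neighbour sets into one of width $O(W)$. ■

## 4 Optimization Algorithms

**Proof of Theorem 1:** Put $W=\lceil4\kappa/\varepsilon\rceil=O(\varepsilon^{-1}\log n)$. Let $Q$ be the convex hull of $\chi^\emptyset$, $\chi^V$ and the vectors of all rooted cycles of the graphs $H_i$, over all $i$ and all choices of the root. Clearly $Q\subseteq P$.

Given $w$, let $f(x)=w\cdot(x-x^\circ)$ and $\mu=\mu(w)$. By symmetry, $|f|\le\mu$ on $P$. If the maximum of $f$ is attained at $\emptyset$ or $V$, it is attained in $Q$. Otherwise it is attained at a cycle $C$, and we take any edge of $C$ as the root.

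The affine relation (2) also holds for the incidence vectors, so we may apply $f$ to it. Each term on the right is at least $-4\mu$. Hence some $i$ satisfies
$$f(C_i)\ge\mu-4\kappa\mu/W\ge(1-\varepsilon)\mu .$$
This holds for every $w$, so $P^{1-\varepsilon}\subseteq Q$.

It remains to describe $Q$. Consider the block of $H_i$ containing $e_0$. A 2-connected plane graph of treewidth $O(W)$ has a sphere cut decomposition of width $O(W)$, computable in polynomial time [8, 17]. This is a binary tree whose leaves are the edges of the graph, such that the edges below each node are enclosed by a closed curve meeting the graph only in $O(W)$ vertices. Hang the tree from $e_0$.

A rooted cycle meets each enclosed region in disjoint directed paths with ends on the curve. Let a *state* record these ends, their directions, their pairing, and the other vertices of the curve that are used. The pairing is non-crossing, so each node has $2^{O(W)}$ states. A state is derived from two child states when they fit together without closing a cycle. The rooted cycles correspond exactly to the derivations of a single path from the head of $e_0$ to its tail.

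Give each derivation step a nonnegative variable. Require one unit to produce the final state, and require production to equal use at every other state. By Martin, Rardin and Campbell [15], the vertices of this system are the derivations. The flow of the cycle, and hence $x$, is an affine function of these variables.

The convex hull of a union of polytopes has an extended formulation of size linear in the sum of their sizes [3]. We thus obtain a formulation of $Q$ of size $2^{O(W)}n^{O(1)}=n^{O(1/\varepsilon)}$. The same dynamic programs find the best vertex of $Q$ for a given $w$. ■

## 5 General Graphs

**Proof of Theorem 2:** Consider 3-CNF formulas with three literals per clause and five occurrences of each variable. For some $\gamma_0>0$ it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies a fraction $\gamma_0$ of the clauses [10]. Below, a *partition* always means a partition into two connected sets.

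Build a graph $G_1$ with poles $s,t$ as follows.

- For each variable, join its two literals by a *marked* edge, and join both literals to $s$ and to $t$.
- For each clause, add a marked edge $kk'$, join $k$ to the three literals of the clause, and join $k'$ to $t$.

Let $r$ be the number of marked edges; we may assume that it is large. If the formula is satisfiable, put $s$, the true literals and all vertices $k$ on one side. This partition separates the poles and cuts every marked edge.

Now take a formula of the second kind, and a partition that leaves $b$ marked edges uncut. If a side has fewer than two vertices, then $b\ge r-1$. Otherwise, for each variable whose edge is cut, make true the literal separated from $t$. If $kk'$ is cut, then $k'$ lies with $t$, and $k$ lies on the other side with one of its literals. So at most $5b$ clauses are falsified. There are $5r/8$ clauses, so $b\ge\gamma r$ with $\gamma=\gamma_0/8$.

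Obtain $G_{j+1}$ from $G_1$ by replacing each marked edge with a copy of $G_j$, attached at its poles. The marked edges of $G_{j+1}$ are those of the copies. Let $f_j$ be the largest fraction of marked edges cut by a partition of $G_j$. For a satisfiable formula, $f_j=1$ by induction.

For a formula of the second kind, consider a partition of $G_{j+1}$. If one side contains no vertex of $G_1$, it lies within one copy. Otherwise, each copy with both poles on one side lies entirely on that side, while $G_1$ and the remaining copies inherit partitions. Hence $f_{j+1}\le\max\{1/r,\,(1-\gamma)f_j\}$. For a suitable constant $j$ we get $f_j\le\varepsilon$.

Finally, replace each marked edge $uv$ of $G_j$ by two common neighbours of $u$ and $v$, one in $N_1$ and one in $N_2$. A satisfiable formula gives a feasible instance. For the second kind, take any partition of the new graph. If one side has no old vertex, it has at most one vertex, so at most $r^j+1$ of the $2r^j$ terminals are connected. Otherwise $G_j$ inherits a partition, and each uncut marked edge contributes exactly one connected terminal. So at most $(1+f_j)r^j$ terminals are connected. ■

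## 6 Final Remarks

Unless P = NP, Theorem 2 rules out a polynomial-time construction of a formulation $Q$ with $P^\lambda\subseteq Q\subseteq P$ on general graphs, for any constant $\lambda>0$. On planar graphs the running time cannot be polynomial in $1/\varepsilon$ unless P = NP, since $\varepsilon<1/n$ decides feasibility. We do not know whether the exponent of $n$ can be made independent of $\varepsilon$.

The constants in our construction are very large, and the formulation is not meant for computation. The proof also depends on there being two nets: adjacent strands alternate in direction, which is what allows three of them to be replaced by one. Whether the planar problem with three nets has an approximation scheme remains open.

## Appendix

**Proof of Lemma 2:** We use the following separation property.

(S) Let a closed walk of $Z$ bound a disc, and let $y,z$ be vertices of the walk with $\delta(y)<\lambda<\delta(z)$. Then the disc contains a path of vertices of level $\lambda$ that joins the two boundary arcs between $y$ and $z$ and is otherwise disjoint from the boundary.

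To see this, extend $\delta$ continuously to the sphere, linearly on edges and with non-integer values inside faces. The set where $\delta=\lambda$ is then the subgraph induced by level $\lambda$. If this set did not join the two arcs within the disc, a curve from $y$ to $z$ would avoid it, contradicting continuity.

We perform $\lfloor v/12\rfloor$ rounds. Initially $\ell=v$, and each round lowers $\ell$ by 6. Each surviving strand is kept as a path with its original ends, although near a hole it may come to run along middle rails of switches. A strand is *live* if it has a vertex of level below $\ell$. We maintain validity and all of (a) except the bound $64h$. In particular, only free parts use levels below $\ell$.

*Tightening.* Suppose a path of constant level $\lambda$, with $1\le\lambda<\ell$ and no inner vertex on a live strand, joins two vertices of a live strand. Suppose also that the strand leaves level $\lambda$ between these vertices. Then reroute the strand along this path. Validity is preserved, and the number of strand edges joining different levels decreases. Repeat until no such path exists; the strands are then *tight*. We tighten at the start of each round and after the last one.

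*The map.* Regard the $m$ live strands as the edges of a plane multigraph on the hubs and holes that they meet. A *monogon* is a face bounded by one loop. A *digon* is a disc face bounded by two distinct strands. A *triple* consists of three distinct strands $S',S,S''$ with a digon between $S'$ and $S$ and another between $S$ and $S''$. We show that each monogon or triple allows us to lose a live strand.

*Monogons.* A loop that bounds a monogon at a hub is deleted. This preserves connectivity and alternation. A loop that bounds a monogon at a hole has no vertex of level below $\ell-1$, since otherwise (S) with $\lambda=\ell-1$ contradicts tightness. So it is not live in the next round.

*Triples.* If $S$ has no vertex of level $\ell-7$ or less, it is not live in the next round. Suppose it has one. At each end of $S$ that is at a hole, we build a switch.

Traverse $S$ from that hole. Let $p$ be its first vertex of level $\ell-6$, and let $q$ be its last vertex of level $\ell-1$ before $p$. Let $p_\lambda$ be its first vertex of level $\lambda$ after $q$.

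For $\lambda=\ell-2,\dots,\ell-6$, apply (S) to $p_{\lambda-1}$ and $q$ in the digon between $S$ and $S'$. This gives a path of level $\lambda$ that starts on $S$ at or after $p_\lambda$ and before $p_{\lambda-1}$. By tightness it ends on $S'$. These five paths $L_1,\dots,L_5$ are disjoint, so they occur in the same order along $S$ and $S'$. Define $M_1,\dots,M_5$ likewise in the other digon.

The part of $S'$ from the hole to $L_4$ has no vertex of level below $\ell-6$. Otherwise apply (S), with $\lambda=\ell-6$, in the part of the digon cut off by $L_4$. All boundary vertices of that level lie on $S'$, so this contradicts tightness. In the same way, with $\lambda=\ell-1$, the part of $S'$ between $L_1$ and $L_4$ has no vertex of level $\ell$ or more. The same holds for $S''$.

Take $S$ from $q$ to $p$ as the middle rail, and take the parts of $S'$ and $S''$ between their first and fourth rungs as the other rails. With $L_1,\dots,L_4$ and $M_1,\dots,M_4$, they form a switch on levels $\ell-6$ to $\ell-1$. If both ends of $S$ are at holes, the two switches are disjoint: a vertex of level $\ell-7$ separates them on $S$, and $L_5,M_5$ separate them in the digons.

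The free parts of $S'$ and $S''$ are directed oppositely to that of $S$. If the triple ends at a hub, this is the alternation there. Otherwise it holds because each rung lies in one face of the digraph of a valid setting.

Keep the three strands from each hole up to the ports $q',q,q''$. Delete the rest of $S'$ and $S''$ outside the switches. Reverse the part of $S$ that runs between the two switches, or from the switch to the hub, or between the hubs. Alternation at hubs is preserved, two live strands disappear, and the invariant holds with $\ell-6$ in place of $\ell$.

To check validity, write $y',y,y''$ for the ends of the three replaced paths on one side, and $z',z,z''$ for those on the other side. These ends are ports, or they all coincide with a hub. Name the sides so that the old paths ran from $y'$ to $z'$, from $z$ to $y$, and from $y''$ to $z''$.

Take an Euler tour of the old valid digraph. By the symmetry between $S'$ and $S''$, assume that it visits the three paths in that cyclic order. The rest of the tour consists of trails from $z'$ to $z$, from $y$ to $y''$, and from $z''$ to $y'$.

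Set the switches so that $y'$ leads to $y$, $z$ leads to $z''$, and $y''$ leads through the reversed strand to $z'$. On a side that is a hub, these are simply transitions at the hub. The result is the closed trail
$$y'\to y\to y''\to z'\to z\to z''\to y',$$
which covers all edges. So the new network is valid.

*Counting.* Let $b$ be the number of monogons. Euler's formula gives $\sum_F(|F|-2)\le2h$ over the faces of the map. So the faces of length at least three have total length at most $6h+3b$. The faces of length two that are not digons have total length at most $2h$. If $m\ge3$, all but at most $4b+8h$ strands are therefore middles of triples. Each triple meets at most four others.

Suppose $m\ge64h$. If $b\ge m/8$, treat all monogons. Otherwise there are at least $3m/40$ disjoint triples, and we treat them one after another. In both cases the number of live strands falls by at least $m/16$. If $m<64h$, treat one monogon or triple if there is one.

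Since $(15/16)^{11}<1/2$, after $\lceil11v/200\rceil$ rounds we have $m\le64h$. As $v\ge10^4$, at least 128 rounds remain. This proves (a).

Suppose there is one hole and at most one hub. If the map has a loop, it has a monogon. Otherwise it consists of an even number of strands from the hole to the hub, and it has a triple unless $m\le2$. This proves (b).

The edges at a hub change only when a loop is deleted or a triple ends there. A triple needs three edges at the hub and leaves one. If the root lies in a hole, connectivity implies that a loop is never the only strand at its hub. This proves (c).

*Proof of (d).* Let $k\le64h$ be the final number of live strands. For $1\le\lambda\le v/2$, a *$\lambda$-piece* is a maximal subpath of a live strand, holes omitted, whose levels are all at least $\lambda$. Let $n_\lambda$ be the number of $\lambda$-pieces, so $n_1\le k$. The *contacts* of a $\lambda$-piece are its maximal subpaths of level $\lambda$.

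Fix $\lambda<v/2$. A $\lambda$-piece with $t\ge1$ contacts contains $t-1$ of the $(\lambda+1)$-pieces between its contacts. Every other $(\lambda+1)$-piece ends next to a hole, so there are at most $2k$ of those. We claim that $\sum(t-1)\le n_\lambda+2h$, where the sum is over the $\lambda$-pieces that have contacts.

By hypothesis, each vertex of level $\lambda$ lies on a face of $Z[\delta\ge\lambda]$ that contains a hub. All vertices on the boundary of such a face have level $\lambda$. Choose one hub in each such face. From one vertex of each contact, draw a curve through such a face to its chosen hub, with the curves internally disjoint. Contracting the pieces gives a bipartite plane multigraph with $\sum t$ edges.

If the claim fails, this multigraph has more than twice as many edges as vertices. By Euler's formula it has a face bounded by two curves that join one hub to two contacts of one piece. No other piece has a contact in this face. The boundary of the corresponding face of $Z[\delta\ge\lambda]$ then gives a walk of level $\lambda$ between the two contacts that meets no other piece. Part of this walk joins two different contacts and has no inner vertex on a live strand, contradicting tightness. This proves the claim.

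Thus $n_{\lambda+1}\le n_\lambda+2k+2h$. The number of edges counted in (d) is at most $2k+2n_{v/2}\le v(2k+2h)\le130hv$. ■

**Proof of Lemma 4:** Put $R_0=U$. Given $R_{j-1}$ within face distance $j-1$ of $U$, the vertices at face distance $j$ from $U$ contain a cycle that separates $R_{j-1}$ from the root. Among all cycles that are disjoint from $R_{j-1}$ and separate it from the root, let $R_j$ have an inclusion-minimal inside. Then:

(R) Every path inside $R_j$ that joins two vertices of $R_j$, and has no edge on it, meets $R_{j-1}$.

The faces of $H$ are bounded by cycles. By (R), the inner face at each edge of $R_j$ meets $R_{j-1}$. So $R_j$ is within face distance $j$ of $U$. The vertices of depth below $c-9$ form a connected set that contains the root and avoids $R_9$, so they lie outside $R_9$. Hence the vertices on or inside $R_9$ belong to $U_{c-9}$.

Suppose there are three disjoint paths from $R_1$ to $R_9$, meeting these two cycles only at their ends. Choose them with the fewest edges outside the nine cycles. A *detour at $R_j$* is a subpath of one of them with both ends on $R_j$ and no edge or inner vertex on $R_j$. Suppose there is a detour, and take $j$ least.

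A detour inside $R_j$ would meet $R_{j-1}$ by (R). Its path met $R_{j-1}$ earlier, so there would be a detour at $R_{j-1}$. Thus all detours at $R_j$ lie outside it.

Such a detour, together with an arc of $R_j$, bounds a disc outside $R_j$ that does not contain $R_9$. If another of the three paths met this arc, it could reach $R_9$ only by a detour inside $R_j$. So no other path meets the arc, and rerouting along it contradicts the choice of the paths. There is therefore no detour, which is the wide case.

Otherwise, by Menger's theorem, a set $X$ of at most two vertices on or between $R_1$ and $R_9$ meets every path between these cycles. The component of $H-X$ containing $U$ lies strictly inside $R_9$. Since $H$ has no cut vertex, $X$ consists of two vertices, and they are cofacial. The branch $U$ is adjacent to the connected set of vertices of depth below $c$, which contains the root. So one vertex of $X$ has depth below $c$, and both have depths between $c-9$ and $c$. This is the narrow case.

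The cycles and paths can be found in polynomial time by repeating the improvement steps used above. ■
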